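# Budgeted Min-Max Regret Perfect Matching Has Approximation Threshold 2 at Treewidth Three under ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well the min-max regret perfect matching problem with budgeted uncertainty can be approximated on graphs of bounded treewidth, when the budget is part of the input. Assuming the Exponential Time Hypothesis (ETH), every constant ratio below 2 requires time $n^{(\log n)^{1-o(1)}}$ on graphs with $n$ vertices. This holds for planar graphs of treewidth three with polynomially bounded costs. The ratio 2 is attainable in polynomial time for every fixed treewidth. Under ETH, it is therefore the exact threshold for every fixed treewidth bound of at least three.

## KEYWORDS

robust optimization, min-max regret, uncertainty budget, perfect matchings, treewidth, hardness of approximation

## 1 INTRODUCTION

In the *minimum weight perfect matching problem (MWPM)*, one looks for a cheapest perfect matching (PM) of a graph with edge costs. Raschke, Engelhardt and Büsing [17] study nine robust variants of it. Their main algorithms are dynamic programs for series-parallel graphs (SPGs), which have treewidth at most two. Such algorithms often extend to every fixed treewidth, at least as approximation schemes. We show that, under ETH, no such extension exists for min-max regret with an uncertainty budget.

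**Uncertainty Set and Decision Criterion.** Under *budgeted uncertainty* [4], each edge has a lower cost and a deviation, and a scenario raises the costs of at most $\Gamma$ edges. *Interval uncertainty* is the case where all edges may deviate. The *regret* of a PM is the largest amount by which its cost exceeds the optimum of a scenario. Following [17], we write $MWPM_B^{MiMaR}$ for the problem of minimising regret under budgeted uncertainty. Throughout, $\Gamma$ is part of the input.

**Related Work.** The lower bounds we know of for $MWPM_B^{MiMaR}$ are inherited from interval uncertainty. Aissi et al. [2] proved that case strongly **NP**-hard on bipartite graphs. Kasperski and Zieliński [11] showed that the midpoint scenario approximates it within a factor of 2. Recently, they excluded all ratios below $4/3$ on complete bipartite graphs, assuming the Unique Games Conjecture (UGC) and $\mathbf P\ne\mathbf{NP}$ [13]. We are not aware of an earlier result that excludes a polynomial-time approximation scheme on graphs of bounded treewidth.

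**Special Graph Classes.** For interval uncertainty, Escoffier et al. [7] gave a pseudopolynomial algorithm for bipartite graphs of bounded treewidth and degree. Theorem 6 of [17] states that $MWPM_B^{MiMaR}$ is polynomially solvable on SPGs. As we explain in Section 2.4, a hardness result for shortest paths [12] implies that this statement can hold only if $\mathbf P=\mathbf{NP}$. We do not use it. That hardness is only weak, so it leaves room for pseudopolynomial algorithms and approximation schemes.

**Summary of Contributions.** Our main result is Theorem 4. Under ETH, for all constants $\varepsilon,\eta\in(0,1)$, no algorithm approximates $MWPM_B^{MiMaR}$ within $2-\varepsilon$ in time $n^{O((\log n)^{1-\eta})}$. The hard graphs are planar, have treewidth at most three, and become bipartite when two edges are deleted. All numbers are at most $n^2$, so pseudopolynomial algorithms are excluded as well.

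The key step is an exact reduction (Theorem 3). It shows that a single uncertainty budget can encode an arbitrary list of 0/1 scenarios of a selection problem in such a graph. To show that the constant 2 cannot be raised, we also give a 2-approximation for every fixed treewidth (Theorem 5).

## 2 COMPLEXITY ANALYSIS

### 2.1 Preliminaries

We write $[r]=\{1,\dots,r\}$, $[r]_0=[r]\cup\{0\}$, and $c(F)=\sum_{e\in F}c_e$.

**Definition 1.** An instance of $MWPM_B^{MiMaR}$ consists of a graph $G=(V,E)$ that has a PM, lower costs $\underline c_e\in\mathbb Z_{\ge0}$, deviations $\hat c_e\in\mathbb Z_{\ge0}$, and a budget $\Gamma\in\mathbb Z_{\geq 0}$. Each $S\subseteq E$ with $|S|\le\Gamma$ defines a scenario $c^S$, in which $e$ costs $\underline c_e+\hat c_e$ if $e\in S$ and $\underline c_e$ otherwise. The task is to find a PM $M$ minimising
$$\mathrm{Reg}(M)=\max_{Y\text{ PM}}D(M,Y),\qquad\text{where } D(M,Y)=\max_{|S|\le\Gamma}\big(c^S(M)-c^S(Y)\big).$$

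We denote the minimum by $\mathrm{OPT}$ and put $n=|V|$. Only deviations in $M\setminus Y$ can increase the cost difference, so
$$D(M,Y)=\underline c(M)-\underline c(Y)+\max\{\hat c(S)\mid S\subseteq M\setminus Y,\ |S|\le\Gamma\}.\tag{1}$$

Our reduction passes through the min-max representatives selection problem with 0/1 costs, cf. [10].

**Definition 2.** A *selection instance* consists of disjoint non-empty *groups* $\Sigma_1,\dots,\Sigma_k$ with union $\Sigma$, and *tests* $T_1,\dots,T_K\subseteq\Sigma$, where $K\ge1$. A *transversal* is a set $Z\subseteq\Sigma$ with exactly one element from each group. Its *load* is $\mathrm{load}(Z)=\max_{j\in[K]}|Z\cap T_j|$.

The *size* $N$ of a 3-SAT formula is its number of variables plus its number of clauses. By the sparsification lemma [9], ETH implies that 3-SAT cannot be decided in time $2^{o(N)}$. We use the following PCP theorem of Moshkovitz and Raz.

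**Theorem 1** ([16]; see [14, Thm. 10])**.** *For every constant $\delta>0$ there are a finite alphabet $A$ and a polynomial-time algorithm with the following properties. It maps a 3-SAT formula $\varphi$ of size $N$ to $m=N^{1+o(1)}$ constraints on $\nu=N^{1+o(1)}$ variables with values in $A$. Each constraint involves two distinct variables, and each variable occurs in at most $d=N^{o(1)}$ constraints. If $\varphi$ is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies at most $\delta m$ of them.*

The degree bound holds because the constraint graph is bipartite and bi-regular, with $N^{1+o(1)}$ vertices on each side.

### 2.2 A Gap for Selection Problems

Large multiplicative gaps for representatives selection are known [10]. We need an additive gap of almost $k$, the number of groups. We obtain it by the birthday repetition method of Aaronson et al. [1]. The first step of the proof is a variant of a standard partitioning lemma, cf. [14, Lemma 12].

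**Theorem 2.** *Fix an integer $t\ge2$. From a 3-SAT formula $\varphi$ of sufficiently large size $N$, one can construct in time $2^{N^{1/2+o(1)}}$ a selection instance with $k$ groups such that:*

1. *if $\varphi$ is satisfiable, some transversal has load at most $k/t$;*
2. *otherwise, every transversal has load greater than $k-k/t$.*

*Proof.* Apply Theorem 1 with $\delta=1/(3t^4)$. Let $k$ be the largest power of two with $k^2\le\delta m/(4d)$. Then $k=N^{1/2+o(1)}$, and $k\ge t^2$ for large $N$.

*Partition.* We split the variables into blocks $V_1,\dots,V_k$. Call a pair $\{i,i'\}$ of distinct indices *thin* if fewer than $m/k^2$ constraints join $V_i$ and $V_{i'}$. We want at most $\delta k^2$ thin pairs, and $|V_i|\le\nu/k+2\sqrt\nu$ for all $i$.

Assign the variables to blocks uniformly and 4-wise independently. The number of constraints joining two given blocks has mean $\mu=2m/k^2\ge8d/\delta$. Two constraints without a common variable contribute independently, so the variance is at most $2d\mu$. By Chebyshev's inequality, a given pair is thin with probability at most $8d/\mu\le\delta$. By Markov's inequality, more than $\delta k^2$ pairs are thin with probability at most $1/2$.

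Each $|V_i|$ has mean $\nu/k$ and variance at most $\nu/k$, so it exceeds its bound with probability at most $1/(4k)$. Hence a suitable partition exists. As $k$ is a power of two, polynomials of degree at most three over a field of characteristic two provide a sample space of polynomial size. We search it exhaustively.

*Groups and tests.* The group $\Sigma_i$ has one element for each assignment $V_i\to A$. A *pattern* consists of

- a family of pairwise disjoint $t$-element subsets of $[k]$, and
- for each pair $\{i,i'\}$ inside one of these subsets, a constraint joining $V_i$ and $V_{i'}$, together with values for its two variables that violate it.

Each pattern defines one test. It contains $\sigma\in\Sigma_i$ if and only if $i$ lies in one of the subsets and $\sigma$ agrees with every value that the pattern prescribes for a variable in $V_i$.

There are at most $k|A|^{\nu/k+2\sqrt\nu}$ elements and at most $(k+1)^k(m|A|^2)^{kt/2}$ patterns. This gives the claimed running time.

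*Satisfiable case.* Let $Z$ consist of the restrictions of a satisfying assignment to the blocks. A test contains at most one element of $Z$ for each subset of its pattern, since two such elements would violate a constraint. Thus $\mathrm{load}(Z)\le k/t$.

*Unsatisfiable case.* Any transversal $Z$ defines an assignment of all variables. Call $\{i,i'\}$ *quiet* if this assignment satisfies every constraint joining $V_i$ and $V_{i'}$. A quiet pair that is not thin accounts for at least $m/k^2$ of the at most $\delta m$ satisfied constraints. So at most $2\delta k^2$ pairs are quiet.

Let $J\subseteq[k]$ with $|J|\ge k/t\ge t$. The expected number of quiet pairs in a uniformly random $t$-element subset of $J$ is at most
$$2\delta k^2\,\frac{t(t-1)}{|J|(|J|-1)}\le2\delta k^2\,\frac{t^2}{|J|^2}\le2\delta t^4<1.$$
We can therefore keep removing $t$-element subsets without quiet pairs from $[k]$ until fewer than $k/t$ indices remain. For each pair inside a removed subset, choose a violated constraint and the values that $Z$ gives its variables. The test of this pattern contains more than $k-k/t$ elements of $Z$. □

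### 2.3 Planar Graphs of Treewidth Three

We now represent selection instances by matchings. The adversarial matching $Y$ should compare the chosen transversal with one test, element by element. The small separators of the graph cannot record which test this is, so we let the budget record it.

For each element, $Y$ takes a route that belongs to some test and uses up a certain amount of budget. The routes are profitable only if their total exactly meets a target, which happens only if they all belong to the same test. A second path of $Y$ blocks all shortcuts. Two edges that break bipartiteness force $Y$ to contain both paths or neither.

**Theorem 3.** *From a selection instance with $k$ groups, one can construct in polynomial time an instance of $MWPM_B^{MiMaR}$ on a simple graph $G$ such that:*

1. *$G$ is planar, has treewidth at most three, and is bipartite after deleting two edges. All numbers in the instance are at most $n^2$.*
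2. *Each transversal $Z$ corresponds to a PM $M_Z$ with $\mathrm{Reg}(M_Z)=k+\mathrm{load}(Z)$.*
3. *Every other PM has regret at least $5k$.*

*Proof.* Identify $\Sigma$ with $[q]$ so that $\Sigma_1,\dots,\Sigma_k$ are consecutive intervals, in this order.

*Weights.* Put $w(j)=j+qKj^2$ and $W=q\,w(K)+1$. For $j\in[K]$ define
$$w_{\sigma,j}=w(j)\quad(\sigma\in[q]),\qquad w_{q+1,j}=W-q\,w(j).$$
All these weights lie in $[W]$. We claim that for $j_1,\dots,j_{q+1}\in[K]$,
$$\sum_{\sigma\in[q+1]}w_{\sigma,j_\sigma}=W\iff j_1=\dots=j_{q+1}.\tag{2}$$
The argument is the sum-of-squares idea of Behrend [3]. With $j=j_{q+1}$, the equation on the left reads
$$\sum_{\sigma\in[q]}(j_\sigma-j)+qK\sum_{\sigma\in[q]}(j_\sigma^2-j^2)=0.$$
The first sum has absolute value less than $qK$, so both sums vanish. It follows that $\sum_\sigma(j_\sigma-j)^2=\sum_\sigma(j_\sigma^2-j^2)-2j\sum_\sigma(j_\sigma-j)=0$. The converse is immediate.

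*The graph.* Let $B=q+2$. We first build an acyclic digraph $H$. Its sources are $a_0,\dots,a_k$ and $p_0$, and its sinks are $b_1,\dots,b_{k+1}$ and $p_{q+1}$. It has inner nodes $v_\sigma,p_\sigma$ for $\sigma\in[q]$, and it contains:

- the arc $a_i\to b_{i+1}$ for each $i\in[k]_0$;
- the arcs $a_i\to v_\sigma$, $v_\sigma\to p_\sigma$ and $p_\sigma\to b_i$ for each $i\in[k]$ and $\sigma\in\Sigma_i$;
- a *route* $R_{\sigma,j}$ of *weight* $w_{\sigma,j}$ for each $\sigma\in[q+1]$ and $j\in[K]$.

The route $R_{\sigma,j}$ is a directed path with $Bw_{\sigma,j}$ new inner nodes that starts at $p_{\sigma-1}$. It ends at $v_\sigma$ if $\sigma\in[q]\setminus T_j$, and at $p_\sigma$ otherwise. Figure 1 shows the part of $H$ around one element.

```
               a_i ------------------> b_(i+1)
                |
                v
      ======>  v_σ -----.
    //                  v
 p_(σ-1) ===========>  p_σ  =====> ...
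                        |
                        v
 a_(i-1) ----------->  b_i
```

**Figure 1: The digraph $H$ around $\sigma\in\Sigma_i$. Double lines are bundles of routes. The routes of tests containing $\sigma$ bypass $v_\sigma$.**

To obtain $G$, replace each inner node $u$ by two vertices $u^-,u^+$ joined by a *node edge*. A source $u$ becomes a single vertex $u^+$, and a sink $u$ becomes a single vertex $u^-$. Each arc $u\to z$ becomes the edge $\{u^+,z^-\}$. Finally, add the two edges
$$f=\{a_0^+,p_0^+\},\qquad f'=\{b_{k+1}^-,p_{q+1}^-\}.$$

*Costs.* The budget is $\Gamma=BW+B-1$, and the costs are as follows.

| edge | lower cost | deviation |
|---|---|---|
| node edge of $v_\sigma$ (*light*) | $0$ | $1$ |
| node edge of an inner route node (*heavy*) | $0$ | $2k$ |
| $f$ | $0$ | $k(qW+1)$ |
| $\{v_\sigma^+,p_\sigma^-\}$ | $1$ | $0$ |
| first edge of $R_{\sigma,j}$ | $2kBw_{\sigma,j}+k(W-w_{\sigma,j})$ | $0$ |
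| all others | $0$ | $0$ |

Since $W=O(q^2K^2)$, the construction takes polynomial time. By (2), the routes of one test already contribute $2BW$ vertices, and $k\le q\le n/4$. Hence all numbers are at most $3kBW\le n^2$. Apart from $f$ and $f'$, every edge joins a plus vertex to a minus vertex.

*Planarity.* Draw the routes and the paths $v_\sigma^-v_\sigma^+p_\sigma^-p_\sigma^+$ from left to right in a horizontal strip. For each $\sigma$, place the routes ending at $v_\sigma^-$ above those ending at $p_\sigma^-$. Then $v_\sigma^-$ is accessible from above and $p_\sigma^+$ from below. Put $a_i^+$ above the part belonging to $\Sigma_i$, and $b_i^-$ below it.

Now reflect the part of every second group in the horizontal axis. Afterwards $a_i^+$ and $b_{i+1}^-$ lie next to each other on the same side and can be joined without crossings. The paths $p_0^+a_0^+b_1^-$ and $a_k^+b_{k+1}^-p_{q+1}^-$ are added at the two ends.

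*Treewidth.* We form a path of bags that starts with $\{a_0^+,b_1^-,p_0^+\}$. For $i=1,\dots,k$, append the bags
$$X_\sigma=\{a_i^+,b_i^-,p_{\sigma-1}^+,p_\sigma^+\}\qquad(\sigma\in\Sigma_i\text{, in increasing order}),$$
followed by $\{a_i^+,b_{i+1}^-,p_{\max\Sigma_i}^+\}$. End with $\{b_{k+1}^-,p_q^+,p_{q+1}^-\}$. To each $X_\sigma$ with $\sigma\in\Sigma_i$, attach the path of bags
$$\{a_i^+,p_{\sigma-1}^+,p_\sigma^+,p_\sigma^-\},\quad\{a_i^+,p_{\sigma-1}^+,p_\sigma^-,v_\sigma^-\},\quad\{p_\sigma^-,v_\sigma^-,v_\sigma^+\}.$$
This is a tree decomposition of width three of $G$ without the routes. The two ends of each route share a bag, so the routes can be added using bags of size three. This proves part 1.

*The perfect matchings.* There are equally many plus and minus vertices. A PM $Y$ therefore contains both of $f,f'$ or neither. We call it *local* in the first case and *global* in the second.

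At each inner node, $Y$ contains either the node edge or exactly one entering and one leaving arc. As $H$ is acyclic, the arcs of $Y$ form node-disjoint paths from sources to sinks. A node edge is missing from $Y$ exactly if its node lies on one of these paths. Each route is used completely or not at all.

Let $Y$ be global, so that every source starts a path. We show by induction that $Y$ uses $a_i\to b_{i+1}$ for all $i\in[k]_0$. For $i=0$ there is no other choice. Let $i\ge1$ and $\ell=\max\Sigma_i$. By induction, the sinks $b_1,\dots,b_i$ are occupied. Any path to another sink from $p_0$, or from a node $v_\sigma$ with $\sigma\in\Sigma_i$, contains $p_\ell$. So the path from $p_0$ contains $p_\ell$, and the path from $a_i$ cannot begin with an arc $a_i\to v_\sigma$. This completes the induction.

The remaining path runs from $p_0$ to $p_{q+1}$ and uses exactly one route $R_{\sigma,j_\sigma}$ for each $\sigma\in[q+1]$. Conversely, every choice of $j_1,\dots,j_{q+1}$ gives a global PM.

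A local PM links $a_1,\dots,a_k$ to $b_1,\dots,b_k$. Since $a_i$ cannot reach $b_{i'}$ for $i'<i$, it links each $a_i$ to $b_i$. For a transversal $Z$, let $M_Z$ be the local PM with the paths $a_i\to v_\sigma\to p_\sigma\to b_i$, where $\{\sigma\}=Z\cap\Sigma_i$. These are exactly the PMs that use no route, and $\underline c(M_Z)=k$. Every other PM has lower cost at least $2kB\ge6k$, and hence regret at least $5k$. This proves part 3.

*The regret of $M_Z$.* Let $Y$ be any PM. Suppose it uses $r$ routes of total weight $\omega$, and let $U$ be the set of all $\sigma$ such that $v_\sigma$ lies on a path of $Y$. Then
$$\underline c(Y)=|U|+2kB\omega+k(rW-\omega).$$
The edges of $M_Z\setminus Y$ with positive deviation are $B\omega$ heavy edges, $|U\setminus Z|$ light edges, and, if $Y$ is global, the edge $f$. At most $\Gamma$ heavy edges can deviate. Also, $k-|U|+|U\setminus Z|=|Z\setminus U|$. Thus (1) gives
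$$D(M_Z,Y)\le|Z\setminus U|-k(rW-\omega)-2k\max\{B\omega-\Gamma,0\}+\begin{cases}0,&Y\text{ local},\\k(qW+1),&Y\text{ global}.\end{cases}\tag{3}$$
Equality holds if $\omega\le W$, because then $B\omega+q+1\le\Gamma$ and all these edges can deviate together.

If $Y$ is local, then $\omega\le rW$ yields $D(M_Z,Y)\le k$. If $Y$ is global, then $r=q+1$ and the right-hand side of (3) equals
$$|Z\setminus U|+k+k(\omega-W)-2k\max\{B\omega-\Gamma,0\}.$$
There are three cases.

- If $\omega<W$, this is at most $|Z\setminus U|\le k$.
- If $\omega>W$, then $B\omega-\Gamma=B(\omega-W-1)+1\ge\omega-W$. The expression is at most $|Z\setminus U|+k-k(\omega-W)\le k$.
- If $\omega=W$, then by (2) all routes of $Y$ belong to one test $T_j$. Hence $U=[q]\setminus T_j$ and $D(M_Z,Y)=k+|Z\cap T_j|$.

The last case occurs for every $j\in[K]$. Therefore $\mathrm{Reg}(M_Z)=k+\mathrm{load}(Z)$, which proves part 2. □

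Combining the two reductions gives the main result.

**Theorem 4.** *Assume ETH and fix $\varepsilon,\eta\in(0,1)$. No algorithm with running time $n^{O((\log n)^{1-\eta})}$ approximates $MWPM_B^{MiMaR}$ within a factor of $2-\varepsilon$. This holds even for simple planar graphs of treewidth at most three that are bipartite after deleting two edges, with all numbers at most $n^2$.*

*Proof.* Suppose that such an algorithm exists. Let $t=\lceil3/\varepsilon\rceil$, so that $(2-\varepsilon)(1+1/t)<2-1/t$. Given a formula $\varphi$ of size $N$, apply Theorems 2 and 3 and run the algorithm on the resulting instance.

If $\varphi$ is satisfiable, then $\mathrm{OPT}\le(1+1/t)k$, and the output has regret less than $(2-1/t)k$. It is therefore a matching $M_Z$ with $\mathrm{load}(Z)<k-k/t$. If $\varphi$ is unsatisfiable, no such transversal exists. So inspecting the output decides $\varphi$.

Since $\log n\le N^{1/2+o(1)}$, the total running time is at most
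$$2^{N^{1/2+o(1)}}+2^{O((\log n)^{2-\eta})}\le2^{N^{1-\eta/2+o(1)}}.$$
This contradicts ETH. □

### 2.4 Bounded Treewidth and Series-Parallel Graphs

It remains to see that the ratio in Theorem 4 is best possible. We start from the fractional relaxation that Mastin et al. [15] studied as randomised min-max regret, and round its solution with the algorithm of Bertsimas and Sim [4].

**Theorem 5.** *On graphs of any fixed treewidth, a PM with regret at most $2\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* We may assume $\Gamma\le|E|$. Let $P$ be the perfect matching polytope of $G$. For $x\in P$ define
$$\mathrm{Reg}(x)=\max\{c^S\cdot x-c^S(Y)\mid Y\text{ PM},\ |S|\le\Gamma\}.$$

For a given rational $x$, the objective is a sum with one term per edge $e$. This term depends only on whether $e\in S$ and whether $e\in Y$. We maximise it by dynamic programming on a nice tree decomposition in which each edge is introduced once [5, Ch. 7]. A state records the bag vertices already covered by $Y$ and the number of edges already placed in $S$. Introducing an edge offers at most four choices, and a vertex may be forgotten only if it is covered. At a join node, the two covered sets must be disjoint and the counts are added. This finds a maximiser in polynomial time.

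We can thus separate over the inequalities $\rho\ge c^S\cdot x-c^S(Y)$ in the variables $(x,\rho)$. Separation over $P$ is polynomial as well [6, 8]. The ellipsoid method [8] therefore finds a point $x\in P$ minimising $\mathrm{Reg}(x)$ in polynomial time. In particular, $\mathrm{Reg}(x)\le\mathrm{OPT}$.

For a PM $M$, let
$$\Phi(M)=\max_{|S|\le\Gamma}\big(c^S(M)-c^S\cdot x\big)=\underline c(M)-\underline c\cdot x+\max_{S\subseteq M,\ |S|\le\Gamma}\ \sum_{e\in S}\hat c_e(1-x_e).$$
Up to a constant, this is a min-max objective with budgeted uncertainty and deviations $\hat c_e(1-x_e)\geq 0$. By [4], a minimiser $M$ is found by solving $|E|+1$ nominal matching problems.

Let $M^*$ have minimum regret. Since $c^S\cdot x\ge\min_Yc^S(Y)$ for every $S$, we have $\Phi(M^*)\le\mathrm{OPT}$. Hence
$$\mathrm{Reg}(M)\le\Phi(M)+\mathrm{Reg}(x)\le\Phi(M^*)+\mathrm{Reg}(x)\le2\,\mathrm{OPT}.\qquad\square$$

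**Corollary 1.** *Assume ETH and fix $\tau\ge3$. The smallest constant ratio achievable in polynomial time for $MWPM_B^{MiMaR}$ on graphs of treewidth at most $\tau$ is exactly 2. The same holds if the graphs are also planar, or if the costs are encoded in unary.*

Finally, we justify the comment on SPGs from the introduction. The interval min-max regret shortest path problem is **NP**-hard on two-terminal series-parallel multidigraphs [12]. Split each inner node as in the proof of Theorem 3, using a node edge of cost zero. This inserts one edge into each series composition, so the result is an SPG. Its PMs correspond bijectively to the source–sink paths, with equal costs in every scenario.

Hence Theorem 6 and Corollary 2 of [17] would imply $\mathbf P=\mathbf{NP}$. The dynamic program there optimises each table entry separately. A single matching, however, has to serve all boundary states and partial budgets of the adversary at once.

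## 3 CONCLUSION

Under ETH, budgeted min-max regret perfect matching has approximation threshold 2 for every fixed treewidth bound of at least three. Planarity and small costs do not lower this threshold. Table 1 compares the result with the known bounds for interval uncertainty.

**Table 1: Polynomial-time approximability of min-max regret perfect matching.**

| uncertainty | graphs | constant ratios excluded | ratio achieved |
|---|---|---|---|
| interval | complete bipartite | below $4/3$, under UGC and $\mathbf P\ne\mathbf{NP}$ [13] | 2 [11] |
| budgeted | treewidth at most $\tau$ for fixed $\tau\ge3$, even planar | below 2, under ETH (Thm. 4) | 2 (Thm. 5) |

Three questions remain open. First, we do not know whether SPGs admit a polynomial-time approximation scheme. Second, our proof needs the two edges $f$ and $f'$, so it does not cover bipartite graphs of bounded treewidth. Third, our lower bound on the running time is quasi-polynomial. We do not know whether ratios below 2 are **NP**-hard on graphs of bounded treewidth, or whether a quasi-polynomial approximation scheme exists.
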